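# Normalized Exponential Correlation Memories Within a Constant Rate of the Sphere-Packing Bound on Almost Linear Hardware

Claude

*Autonomous unpublished manuscript*

*Abstract*—The exponential correlation associative memory (ECAM) reaches the sphere-packing bound by spending one exponentiation node on each memory. This paper studies its normalized, real-valued form, the softmax or modern Hopfield network. We count all stable states that can be recalled from random Gaussian input noise, whether or not they are among the patterns held by the nodes.

For states with $N$ components and any fixed signal-to-noise ratio $S$, we show that $N\exp(O(\sqrt{\log N}))$ nodes of dynamic range $N^{o(1)}$ support exponentially many such states. The rate is within an absolute additive constant, and within an absolute factor, of Shannon's bound $\frac12\log(1+S)$. If the noise level is fixed in the units set by the base of exponentiation, this number of nodes is optimal up to the constant in the exponent. At unit noise level, for $S\ge1$ and $Ne^{C\sqrt{\log N}}\le M\le e^{\sqrt N}$, the best rate with $M$ nodes is $\frac12\log\min\{S,\log(M/N)\}+O(1)$. The states are not prescribed in advance, and the proof is nonconstructive.

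## I. INTRODUCTION

Nonlinear weighting of correlations raises the capacity of an associative memory far above that of the Hopfield network [1]. Chiueh and Goodman [2] found that exponential weighting gives a capacity exponential in the pattern length and can meet the sphere-packing bound. They also identified the price: the number of exponentiation nodes and their dynamic range both grow exponentially. Exponential capacity has since been studied for binary states [3] and for a normalized, real-valued model whose update is softmax attention [4], [5]. All of these results assign one node to each memory. Krotov and Hopfield [6] accordingly take the number of hidden nodes as a bound on the capacity.

If memories are arbitrary prescribed patterns, exponential hardware is needed just to write them down. That argument does not apply when the memories serve as code words and only their number and noise tolerance matter. Hillar and Tran [7] and Chaudhuri and Fiete [8] exploit this freedom in threshold networks. Kafraj, Krotov, and Latham [9] obtain a capacity exponential in the number of hidden units by replacing winner-take-all nonlinearities with thresholds. Sparse superposition codes attain Shannon's bound with a decoder that uses many separate softmax groups and time-varying corrections [10].

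Much less has been published for a single softmax layer. Its stable states are the nondegenerate modes of a mixture of $M$ spherical Gaussians of equal variance. Edelsbrunner, Fasy, and Rote [11] construct about $M^{1.262}$ modes, with no requirement of recall from noise; see [12], [13] for further bounds. We ask whether this network can retain the error-correcting power of the ECAM without its hardware cost. We show that it can, apart from a constant loss in rate.

Section II defines the model and its capacity. Section III gives two convergence lemmas. Section IV presents the main theorem and determines, up to an additive constant, the best rate at unit noise level over a wide range of node counts. Section V shows that, at a fixed noise level and signal-to-noise ratio, a positive rate requires $N\exp(\Omega(\sqrt{\log N}))$ nodes. The longer proofs are in the appendices.

## II. A MODEL FOR THE NORMALIZED ECAM

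Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Throughout, $N$ is sufficiently large.

### A. The Evolution Equation

Let $u_1,\dots,u_M\in\mathbb R^N$ be the patterns held by the nodes. We replace the hard limiter of [2] by division by the total node output. As in [4], the next state is

$$x'=T(x)=\sum_{k=1}^M p_k(x)u_k,\qquad p_k(x)=\frac{e^{\langle u_k,x\rangle}}{\sum_l e^{\langle u_l,x\rangle}}.\tag{1}$$

A general base $a>1$ reduces to (1) when states and patterns are multiplied by $\sqrt{\log a}$.

The Jacobian of $T$ at $x$ is the covariance matrix of the patterns under the weights $p_k(x)$. A *stable state* is a fixed point at which all eigenvalues of this matrix are less than 1. The *dynamic range* at $x$ is $\max_{k,l}p_k(x)/p_l(x)$.

### B. Noise and Capacity

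Noise of *level* $r$ is a vector $z\sim\mathcal N(0,r^2I/N)$. For a given physical noise, choosing $r$ amounts to choosing the base $a$. A stable state $x^*$ is *reliable* if the iteration started at $x^*+z$ converges to $x^*$ with probability at least $1-1/N$.

Let $K(N,M,S,r)$ be the largest number of reliable states in the ball $|x|^2\le Sr^2$, over all memories with at most $M$ nodes. Thus $S$ is the signal-to-noise ratio, and $S=\infty$ is allowed. The *rate* is $N^{-1}\log K$.

### C. The Sphere-Packing Bound

The reliable states form a code for the Gaussian channel, and the iteration is a decoder for it. Fano's inequality [14] gives

$$(1-1/N)\log K\le \frac N2\log(1+S)+\log 2.\tag{2}$$

For fixed $S$, no amount of hardware yields an asymptotic rate above $\frac12\log(1+S)$.

## III. THE CONVERGENCE PROPERTY OF THE NORMALIZED ECAM

Put $\Psi(x)=\log\sum_k e^{\langle u_k,x\rangle}$. The function $E(x)=|x|^2/2-\Psi(x)$ is the usual energy of the model [4].

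*Lemma 1:* $E(x')\le E(x)-|x'-x|^2/2$.

*Proof:* The function $\Psi$ is convex and $x'=\nabla\Psi(x)$. Hence $\Psi(x')\ge\Psi(x)+\langle x',x'-x\rangle$, which is the claim. ■

We next describe the energy wells that will hold the memories. Fix a *site* $\xi$ with $|\xi|^2=\kappa\ge1$, and introduce coordinates $(\tau,y)$ by

$$x=(1+\tau/\kappa)\,\xi+y,\qquad y\perp\xi.$$

For a vector $v$ with component $v^\perp$ orthogonal to $\xi$, let

$$\|v\|^2=1600\langle v,\xi\rangle^2+|v^\perp|^2.$$

Then $|v|\le\|v\|\le40\sqrt\kappa\,|v|$. On the ellipsoid $\Omega=\{x:\|x-\xi\|\le10\}$ we have $|\tau|\le1/4$ and $|y|\le10$. Define

$$h(\tau)=6404\,e^{\tau/2}-3201\,e^{\tau}.\tag{3}$$

This function satisfies $h'(0)=1$, and $1000\le-h''(\tau)\le2400$ for $|\tau|\le1/4$.

A $C^2$ function $L$ on $\Omega$ is called an *$s$-well* if

$$L=s\,[\,h(\tau)-|x|^2/2+R(\tau,y)\,],$$

where the gradient and Hessian of $R$ in the coordinates $(\tau,y)$ have norm at most $1/100$. The function $L$ plays the role of minus the energy.

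*Lemma 2:* Let $L$ be an $s$-well with $0<s\kappa^{3/2}\le10^{-6}$, and let $G(x)=x+\nabla L(x)/(1+s)$.

1. On $\Omega$, the Jacobian of $G$ has its eigenvalues in $[0,1-s/3]$.
2. The map $G$ has a unique fixed point $x^*\in\Omega$, and $\|x^*-\xi\|\le0.04$.
3. If $\|z\|\le2$, the iterates $x_t$ of $G$ from $x_0=x^*+z$ satisfy $\|x_t-x^*\|\le4$ and $|x_t-x^*|\le(1-s/3)^t|z|$.

*Proof:* Since $|x|^2/2=\kappa/2+\tau+\tau^2/(2\kappa)+|y|^2/2$, we have on $\Omega$

$$\tfrac s2\|v\|^2\le-\nabla^2L[v,v]\le2s\|v\|^2.\tag{4}$$

The eigenvalues of $-\nabla^2L$ therefore lie in $[s/2,\,3200\kappa s]$, which proves 1).

From $h'(0)=1$ and (4),

$$L(x)-L(\xi)\le s\left(\frac{\|x-\xi\|}{100}-\frac{\|x-\xi\|^2}{4}\right).$$

So the maximizer of the strictly concave function $L$ is an interior point satisfying 2).

Suppose that $\|x_t-x^*\|\le4$. Then $|\nabla L(x_t)|\le12800\kappa s$, so $\|x_{t+1}-x_t\|\le1$ and the step stays in $\Omega$. The step does not decrease $L$, because $3200\kappa s\le1$. By induction and (4),

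$$\tfrac s4\|x_{t+1}-x^*\|^2\le L(x^*)-L(x_{t+1})\le L(x^*)-L(x_0)\le4s.$$

This proves the first bound in 3). The second follows from 1). ■

## IV. THE CAPACITY OF THE NORMALIZED ECAM

We now state the main result.

*Theorem 3:* Let $1\le S\le\sqrt N$ and $0<r\le1$, and put

$$D=\exp\!\big(C(S+\sqrt{\log N})\big).$$

There is a memory (1) with at most $ND$ nodes and at least $(cS)^{N/2}$ stable states in the ball $|x|^2\le S$, each with the following property. For noise $z$ of level $r$, with probability at least $1-N^{-2}$, the iterates from $x^*+z$ satisfy

$$|x_t-x^*|\le(1-1/D)^t|z|\quad\text{for all }t,$$

and the dynamic range at every $x_t$ is at most $D$. In particular, $K(N,ND,S,1)\ge(cS)^{N/2}$.

For fixed $S$, the number of nodes per component, the dynamic range, and the time constant of recall are all $N^{o(1)}$.

*Proof:* The full proof is in Appendix II, and its plan is as follows. Half of the patterns are independent Gaussian vectors. The other half come in clusters within which the correlation is $1/2$. When $M$ is much larger than $N$, the function

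$$M^{-1}\sum_k e^{\langle u_k,x\rangle-|x|^2/2}$$

is typically close to 1. Its small fluctuations then determine the stable states.

At a given site, an event of probability $e^{-CN}$ can add a small multiple of $e^{\tau}$ to this function through the independent patterns. It can add a multiple of $e^{\tau/2}$ through the clusters. Each exponential alone has slope and curvature of the same sign. The combination (3) has positive slope and negative curvature, as a well requires.

The constant $C$ does not depend on $\kappa$, while there are $(c\kappa)^{N/2}$ separated sites. Hence the expected number of wells is at least $(c'\kappa)^{N/2}$.

The well exists only after the exponentials have been cut off, because a move toward a single pattern lets that pattern dominate. The last step shows that a trajectory started from random noise is very unlikely ever to reach the cutoff. ■

Several ideas here come from elsewhere. The two levels of correlation recall Derrida's generalized random energy model [15], and the count of wells is suggested by the theory of mixed spherical spin glasses [16]. The change of measure is a planting argument of the kind used in [17]. The trajectory is controlled by the leave-one-out method, as in [18].

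Theorem 3 has the correct dependence on the hardware as well as on $S$.

*Theorem 4:* If $1\le S\le\infty$ and $Ne^{C\sqrt{\log N}}\le M\le e^{\sqrt N}$, then

$$\left|\frac1N\log K(N,M,S,1)-\frac12\log\min\Big\{S,\ \log\frac MN\Big\}\right|\le C.$$

*Proof:* For the lower bound, apply Theorem 3 with $\min\{S,c\log(M/N)\}$ in place of $S$. If $S\le\log(M/N)$, the upper bound follows from (2). It remains to bound $K(N,M,\infty,1)$.

We use the volume bound of Carl and Pajor [19]. The symmetric convex hull of $n\ge N$ vectors of length at most 1 in $\mathbb R^N$ has volume at most $\big(C\sqrt{\log(1+n/N)}/N\big)^N$. Let $H_k$ be the symmetric convex hull of the $N$ coordinate vectors and the unit vectors along the nonzero differences $u_l-u_k$.

Let $x^*$ be a stable state with weights $p_l$. The trace of its Jacobian is $\sum_lp_l|u_l-x^*|^2\le N$. Hence some $k$ has $|u_k-x^*|^2\le N$, and then $\sum_lp_l|u_l-u_k|^2\le2N$. It follows that

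$$x^*-u_k=\sum_lp_l(u_l-u_k)\in\sqrt{2N}\,H_k.$$

The unit ball lies in $\sqrt N H_k$. So the ball of radius 2 about $x^*$ lies in $u_k+4\sqrt NH_k$.

If $x^*$ is reliable, the part of its basin inside this ball has noise probability at least $1/2$. The noise density is at most $(N/2\pi)^{N/2}$, so this part has volume at least $\frac12(2\pi/N)^{N/2}$. Basins are disjoint, and comparison of volumes gives

$$K(N,M,\infty,1)\le2M\big(C\log(2+M/N)\big)^{N/2}.$$

Since $M\le e^{\sqrt N}$, the theorem follows. ■

## V. THE LEAST NUMBER OF EXPONENTIATION NODES

The factor $\exp(C\sqrt{\log N})$ in Theorem 3 reflects a real obstruction. Occasionally the noise raises the input of a node by $\sqrt{\log N}$ standard deviations. Unless that node carries very little weight, feedback amplifies the excess and recall fails.

*Theorem 5:* Fix $r>0$ and $0<S<\infty$. For all sufficiently large $N$ and all $M\ge N$,

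$$\frac1N\log K(N,M,S,r)\le C_{r,S}\,\frac{\log(M/N)+\log\log N}{\sqrt{\log N}}.$$

*Proof:* See Appendix III. ■

*Corollary 6:* Fix $0<S<\infty$. There is a noise level $r$, depending only on $S$, such that for large $N$ some memory with at most $Ne^{C\sqrt{\log N}}$ nodes has rate at least

$$\max\Big\{\tfrac12\log(1+S)-C,\ \ c\log(1+S)\Big\}.$$

With probability at least $1-1/N$, recall of each of these states succeeds within dynamic range $e^{C\sqrt{\log N}}$. Conversely, for every fixed $r$, memories with $Ne^{o(\sqrt{\log N})}$ nodes have rate tending to zero.

*Proof:* The converse is Theorem 5. Let $S_1=4/c$, where $c\le1$ is the constant of Theorem 3. If $S\ge S_1$, apply that theorem with $r=1$.

If $S<S_1$, put $r^2=S_1/S$ and $d=\lfloor N/r^2\rfloor$. Place the memory of Theorem 3, with parameters $d$ and $S_1$, in a $d$-dimensional subspace. The first iteration removes the noise orthogonal to this subspace. The remaining noise has level $r\sqrt{d/N}\le1$, and $d^{-2}\le1/N$. Thus there are at least $2^d$ reliable states, and the rate is at least a constant multiple of $S$. ■

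## VI. CONCLUSION

At any fixed signal-to-noise ratio, a single normalized layer of $N^{1+o(1)}$ exponentiation nodes can hold and decode a code whose rate is within a constant of the sphere-packing bound. Neither exponential hardware nor exponential dynamic range is needed for this. At a fixed noise level, the necessary overhead is $\exp(\Theta(\sqrt{\log N}))$ nodes per component.

These results do not change the cost found in [2] for storing prescribed patterns. They concern random input noise, not worst-case noise. The proof gives no efficient way to find the patterns or list the states, and its constants are far too large for practical use. We do not know whether the constant loss in rate can be removed with almost linear hardware, or whether Theorem 5 persists when $r$ varies with $N$.

## APPENDIX I

We need a standard chaining bound. For a random variable $X$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

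*Lemma 7:* Let $X_j$ be finitely many independent, symmetric, random Lipschitz functions on a subset of the ball of radius 11 in $\mathbb R^{2N}$. Suppose that for all $t,t'$ and all $q\ge2$,

$$\|X_j(t)\|_4\le\sigma_j,\qquad\|X_j(t)-X_j(t')\|_4\le\sigma_j|t-t'|,\qquad\|X_j(t)\|_q\le Bq.$$

Then, for every integer $J\ge1$,

$$\mathbb E\sup_t\Big|\sum_jX_j(t)\Big|\le C\Big(N\sum_j\sigma_j^2\Big)^{1/2}+CBNJ^2+2^{-J}\sum_j\mathbb E\,\mathrm{Lip}(X_j).$$

*Proof:* For $0\le l\le J$, take a $2^{-l}$-net with at most $e^{CN(l+1)}$ points. Write $X_j(t)$ as its value at the nearest point of the coarsest net, plus $J$ increments between successive nets, plus a remainder. The remainders give the last term.

A term $Y_j$ at level $l$ has $\|Y_j\|_4\le C2^{-l}\sigma_j$. For integers $q\ge3$,

$$\mathbb E|Y_j|^q\le\|Y_j\|_4^2\,\|Y_j\|_{2q-4}^{q-2}\le q!\,(C2^{-l}\sigma_j)^2(CB)^{q-2}.$$

This is Bernstein's moment condition. Bernstein's inequality [20, Theorem 2.10] and a union bound show that the expected maximum of $|\sum_jY_j|$ at level $l$ is at most

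$$C2^{-l}\Big(N(l+1)\sum_j\sigma_j^2\Big)^{1/2}+CBN(l+1).$$

Summing over $l$ completes the proof. ■

## APPENDIX II

*Proof of Theorem 3:* We may assume that $S$ exceeds a large absolute constant. Otherwise, take $c$ small and use a single zero pattern. Set

$$b=\lfloor e^{S/4}\rfloor,\qquad\kappa=2\log b,\qquad\Lambda=\kappa+\sqrt{\log N},$$

$$\varepsilon=1/\lceil e^{50\Lambda}\rceil,\qquad m=Nb^2/\varepsilon^2,\qquad M=2m,\qquad s=A\varepsilon.$$

Then $S/3\le\kappa\le S/2$ and $M\le Ne^{102\Lambda}$. The absolute constant $A\ge1$ is chosen in Step 3. The constants $C$ in Steps 1–3 do not depend on $A$, provided that $N$ is large in terms of $A$.

Divide the nodes into $m/b$ groups of size $b$ and $m$ groups of size 1. Put $\alpha=1/2$ for the first kind of group and $\alpha=1$ for the second. For node $k$ in group $j$, let

$$u_k=\sqrt\alpha\,v_j+\sqrt{1-\alpha}\,w_k,$$

where all $v_j,w_k$ are independent $\mathcal N(0,I)$ vectors. Call this law $P$.

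We study the map $T/(1+s)$ with noise of level $r/\sqrt{1+s}$. Multiplying the states by $\sqrt{1+s}$ and dividing the patterns by $\sqrt{1+s}$ converts it to (1) with noise of level $r$.

**Step 1: A change of measure.** Fix a site $\xi$ with $|\xi|^2=\kappa$. Put

$$\zeta_j=\sqrt\alpha\,\langle v_j,\xi\rangle,\qquad\ell_k=\langle u_k,\xi\rangle,\qquad g_k=u_k^\perp.$$

Call the $\zeta_j$ and $\ell_k$ the *radial variables*. Their variances are at most $\kappa\le\Lambda$. Let $I_j$ be the event that all radial variables of group $j$ have absolute value at most $20\Lambda$. Then $P(I_j^c)\le e^{-199\Lambda}$. Define

$$Y_j=\mathbf 1_{I_j}\big(1+\theta_\alpha e^{\zeta_j-3\alpha\kappa/2}\big),\qquad\theta_{1/2}=12808\,s,\qquad\theta_1=-6402\,s.$$

On $I_j$ we have $1/2\le Y_j\le3/2$. Also $\mathbb E_PY_j=1+O(s)$.

Let $Q$ have density $\prod_j(Y_j/\mathbb E_PY_j)$ with respect to $P$. Each factor is at most 2. Under $Q$, the groups remain independent, and the vectors $g_k$ keep their Gaussian law and are independent of the radial variables.

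We have

$$\mathrm{Var}_PY_j\le\mathbb E_P(Y_j-1)^2\le P(I_j^c)+\theta_\alpha^2e^{-\alpha\kappa}.$$

There are exactly $Ne^{\alpha\kappa}/\varepsilon^2$ groups of type $\alpha$. Hence $\mathbb E_P(dQ/dP)^2\le e^{CA^2N}$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$P(\mathcal E)\ge Q(\mathcal E)^2e^{-CA^2N}.\tag{5}$$

**Step 2: The mean of the truncated sum.** In the coordinates of Section III,

$$e^{\langle u_k,x\rangle-|x|^2/2}=a_k(\tau)\,e^{\langle g_k,y\rangle-|y|^2/2},$$

where

$$a_k(\tau)=\exp\Big(\ell_k-\frac\kappa2+\tau\,\frac{\ell_k-\kappa}{\kappa}-\frac{\tau^2}{2\kappa}\Big).$$

Choose a smooth cutoff $0\le\chi\le1$ that equals 1 on $[-20\Lambda,20\Lambda]$ and vanishes outside $[-21\Lambda,21\Lambda]$. We may take its first three derivatives to be bounded by $C$. Define

$$Z(x)=\frac1M\sum_ka_k(\tau)\,\chi(\langle g_k,y\rangle)\,e^{\langle g_k,y\rangle-|y|^2/2},\qquad L=\log Z-\frac s2|x|^2.$$

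Wherever $|\langle g_k,x\rangle|<20\Lambda$ for all $k$, we have $\nabla\log Z=T(x)-x$. There,

$$x+\frac{\nabla L(x)}{1+s}=\frac{T(x)}{1+s}.\tag{6}$$

For $|\tau|\le1/4$, the function $a_k$ and its first three derivatives are bounded by $C\bar a_k$, where

$$\bar a_k=\exp\big(\ell_k-\kappa/2+|\ell_k-\kappa|/\kappa\big).$$

Since $\mathrm{Cov}_P(\ell_k,\zeta_j)=\mathrm{Var}_P\,\zeta_j=\alpha\kappa$, Gaussian integration gives

$$\mathbb E_P\big[a_k(\tau)(1+\theta_\alpha e^{\zeta_j-3\alpha\kappa/2})\big]=1+\theta_\alpha e^{\alpha\tau}.$$

The $L^2(P)$ norm of $\bar a_k(1+e^{\zeta_j})$ is at most $Ce^{4\kappa}$. By Cauchy–Schwarz, inserting $\mathbf 1_{I_j}$ changes this expectation and its first two derivatives by at most $e^{-90\Lambda}$.

Likewise, $e^{\langle g_k,y\rangle-|y|^2/2}$ has mean 1. For $|y|\le10$, inserting $\chi$ changes this mean and its first two derivatives by at most $Ce^{-\Lambda^2}$.

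Each type of group contains half of the nodes. Therefore, on $\Omega$,

$$\mathbb E_QZ=z_0+s\,h(\tau)+O(s^2+e^{-90\Lambda}),\tag{7}$$

where $z_0=1+O(s)$ is a constant. The error bound also holds for derivatives of orders 1 and 2 in $(\tau,y)$.

**Step 3: Uniform control of the fluctuations.** Put $\sigma_j=M^{-1}\sum_{k\in j}\bar a_k$. Let $k,l$ belong to one group, and let $\gamma\in\{\kappa/2,\kappa\}$ be the covariance of $\ell_k$ and $\ell_l$ under $P$.

The weight $e^{\ell_k+\ell_l-\kappa}$ has mean $e^\gamma$. After reweighting by it, both $(\ell_k-\kappa)/\kappa$ and $(\ell_l-\kappa)/\kappa$ are Gaussian with mean in $[0,1]$ and variance at most 1. Thus $\mathbb E_P\bar a_k\bar a_l\le Ce^\gamma$, and

$$\mathbb E_Q\sum_j\sigma_j^2\le\frac{C(Me^\kappa+mb\,e^{\kappa/2})}{M^2}\le\frac{C\varepsilon^2}N.\tag{8}$$

Under $Q$ we also have $\bar a_k\le e^{21\Lambda}$. Hence

$$\sigma_j\le e^{21\Lambda}\varepsilon^2/N,\qquad\sum_j\sigma_j\le e^{21\Lambda}.\tag{9}$$

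Fix $i\in\{0,1,2\}$. Consider the $i$th directional derivative, in the coordinates $(\tau,y)$, of the contribution of group $j$ to $Z$. Regard it as a function of the point in $\Omega$ and of a direction in the unit ball. This is a convex index set in $\mathbb R^{2N}$ of radius at most 11. Multiply the function by an independent random sign to obtain $X_j$. By symmetrization, the expected supremum of the corresponding derivative of $Z-\mathbb E_QZ$ is at most $2\,\mathbb E\sup|\sum_jX_j|$.

Condition on the radial variables. Any mixed derivative of order $n\le3$ of the $k$th term of $Z$, in directions of length at most 1, is bounded by

$$\frac{C\bar a_k}M\,e^{\langle g_k,y\rangle}\,\mathbf 1\{|\langle g_k,y\rangle|\le21\Lambda\}\prod_{\nu=1}^{n}\big(1+|\langle g_k,f_\nu\rangle|\big),\tag{10}$$

where the $f_\nu$ are the $y$-components of the directions. We use (10) in three ways.

- Drop the indicator. Since $|y|\le10$, Hölder's inequality gives both fourth-moment hypotheses of Lemma 7, with $C\sigma_j$ in place of $\sigma_j$. The increment bound follows by integrating along a segment.
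- Bound the exponential by $e^{21\Lambda}$. At most two factors of the product occur in $X_j$ itself, so (9) allows $B=Ce^{42\Lambda}\varepsilon^2/N$.
- Bound also each $|\langle g_k,f_\nu\rangle|$ by $|g_k|$. This gives $\sum_j\mathbb E\,\mathrm{Lip}(X_j)\le Ce^{42\Lambda}N^{3/2}$.

Take $J=\lceil200\Lambda^2\rceil$. Since $\log N\le\Lambda^2$, the last two terms in Lemma 7 are at most $\varepsilon$. By (8), the first has expectation at most $C\varepsilon$.

By Markov's inequality, there is an absolute constant $C_1\ge1$ such that, with $Q$-probability at least $0.9$, the function $Z-\mathbb E_QZ$ and its first two derivatives are at most $C_1\varepsilon$ on $\Omega$. Choose $A=1000C_1$. On this event, (7) gives $Z=1+O(s)$. Moreover, the first two derivatives of $s^{-1}\log Z-h$ are at most $1/200$. Thus $L$ is an $s$-well.

**Step 4: Deleting one group.** Since $\log M=O(\sqrt N)$, we have $|g_k|\le2\sqrt N$ for all $k$ with probability $1-o(1)$. Let $\mathcal G$ be the intersection of this event, the event of Step 3, and all the $I_j$. Then $Q(\mathcal G)\ge0.8$.

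Define $Z^{(j)}$ and $L^{(j)}$ by deleting the terms of group $j$ from $Z$. On $\mathcal G$, (9) and (10) show that the deletion changes derivatives of order $i\le2$ by at most $Ce^{-8\Lambda}\varepsilon N^{i/2-1}$. So every $L^{(j)}$ is also an $s$-well. Passing from the coordinates $(\tau,y)$ to $x$ multiplies the norm of a gradient by at most $\sqrt\kappa$. Hence, on $\Omega$,

$$|\nabla L-\nabla L^{(j)}|\le\Delta,\qquad\Delta=\frac{s}{10\sqrt N}.$$

Let $x^*$ and $x^{*(j)}$ be the fixed points given by Lemma 2. They are fixed points of two contractions with factor $1-s/3$ that differ by at most $\Delta$. So $|x^*-x^{*(j)}|\le3\Delta/s$.

For $\|z\|\le2$, let $x_t$ and $x_t^{(j)}$ be the respective iterates from $x^*+z$ and $x^{*(j)}+z$. Both sequences stay in $\Omega$. Their distance $d_t$ satisfies $d_{t+1}\le(1-s/3)d_t+\Delta$. Therefore

$$|x_t-x_t^{(j)}|\le\frac{3\Delta}s=\frac{0.3}{\sqrt N}\quad\text{for all }t.\tag{11}$$

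**Step 5: The cutoff is never reached.** Define $x_t^{(j)}$ as above whenever $L^{(j)}$ is an $s$-well and $\|z\|\le2$. Otherwise put $x_t^{(j)}=\xi$.

For $k$ in group $j$, the vector $g_k$ is independent of $x_t^{(j)}$. The component of $x_t^{(j)}$ orthogonal to $\xi$ has length at most 5. So, over $Q$ and the noise,

$$\Pr\big[|\langle g_k,x_t^{(j)}\rangle|>19\Lambda\big]\le2e^{-7\Lambda^2}.$$

Put $t_0=\lceil3s^{-1}\log N\rceil$. Let $\mathcal V$ be the event that $|\langle g_k,x_t^{(j)}\rangle|>19\Lambda$ for some group $j$, some node $k$ in it, and some $t\le t_0$. Since $M(t_0+1)\le e^{2\Lambda^2}$, we have $\Pr[\mathcal V]\le N^{-4}$.

Let $\mathcal E_\xi$ be the event that $\mathcal G$ holds and that the probability of $\mathcal V$ over the noise alone is at most $N^{-3}$. By Markov's inequality, $Q(\mathcal E_\xi)\ge1/2$.

Assume $\mathcal E_\xi$. Since $\kappa\le\sqrt N$, the event $\|z\|>2$ has probability at most $Ce^{-c\sqrt N}$. Thus, with probability at least $1-N^{-2}$, we have $\|z\|\le2$ and $\mathcal V$ does not occur. In that case (11) gives

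$$|\langle g_k,x_t\rangle|\le19\Lambda+1\quad\text{for all }k\text{ and all }t\le t_0.$$

For $t\ge t_0$, Lemma 2 gives $|x_t-x_{t_0}|\le4/N$. So the bound $19\Lambda+2$ holds for all $t$, and also at $x^*$.

The cutoff is therefore inactive near every $x_t$ and near $x^*$. By (6), the $x_t$ are the true iterates of $T/(1+s)$, and $x^*$ is a stable state of that map. The contraction factor is $1-s/3\le1-e^{-51\Lambda}$. Also $|\langle u_k,x_t\rangle|\le41\Lambda$, so the dynamic range is at most $e^{82\Lambda}$.

**Step 6: Counting.** Take a maximal 1-separated set of sites on the sphere of radius $\sqrt\kappa$. Balls of radius 2 about these sites cover the shell between radii $\sqrt\kappa-1$ and $\sqrt\kappa$. Hence there are at least $2^{-N}\kappa^{(N-1)/2}\ge(\sqrt\kappa/4)^N$ sites.

By (5), each site has $P(\mathcal E_\xi)\ge\frac14e^{-CA^2N}$. Since $A$ is absolute, some choice of patterns satisfies $\mathcal E_\xi$ at no fewer than $(cS)^{N/2}$ sites. The corresponding states are distinct, because each lies within $0.04$ of its site. After rescaling, their squared norms are at most $(1+s)(\sqrt\kappa+0.04)^2\le S$. ■

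## APPENDIX III

*Proof of Theorem 5:* In this appendix, constants may depend on $r$ and $S$. By (2), we may assume $M\le N^2$. Put

$$\rho=\frac{\log(M/N)+3\log\log N}{r\sqrt{\log N}}.$$

**Step 1: Distant patterns carry little weight.** Let $x^*$ be reliable. Write $p_k=p_k(x^*)$ and $d_k=u_k-x^*$. We claim that

$$\sum_{k:\,|d_k|>\rho\sqrt N}p_k\le\frac C{\log N}.\tag{12}$$

Let $F(y)=\sum_kp_ke^{\langle d_k,y\rangle}$. Since $\sum_kp_kd_k=0$, we have $F\ge1$. Moreover,

$$E(x^*+y)-E(x^*)=|y|^2/2-\log F(y).$$

One iteration takes $x^*+z$ to $x^*+z'$, where $z'=\nabla F(z)/F(z)$.

Let $\mathcal B$ be the set of $z$ with $|z|\le2r$ from which recall succeeds. Its probability is at least $1-2/N$. For $z\in\mathcal B$, the energies at $x^*+z$ and $x^*+z'$ are at least $E(x^*)$. Lemma 1 then gives $|z'-z|\le|z|$. It follows that $F(z)\le e^{2r^2}$ and $p_ke^{\langle d_k,z'\rangle}\le F(z')\le e^{8r^2}$. Thus, on $\mathcal B$,

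$$|\nabla F(z)|\le C,\qquad\langle d_k,\nabla F(z)\rangle\le C\log(C/p_k).\tag{13}$$

Define $\beta_k\ge0$ by $\beta_k^2=\mathbb E[\mathbf 1_{\mathcal B}\langle d_k,\nabla F(z)\rangle^2]$. Stability and (13) give $\sum_kp_k\beta_k^2\le C$.

Fix $k$ with $d_k\ne0$. Draw two noise vectors $z_+$ and $z_-$ with the same component orthogonal to $d_k$. Condition the standardized component along $d_k$ to be at least $\sqrt{\log N}$ for $z_+$, and at most 0 for $z_-$. These conditions have probabilities at least $c/\sqrt{N\log N}$ and $1/2$, respectively.

Both vectors therefore lie in $\mathcal B$ with probability $1-o(1)$. The event that $z_-\in\mathcal B$ and $|\langle d_k,\nabla F(z_-)\rangle|>4\beta_k$ has probability at most $1/8$. So we can choose $z_+,z_-\in\mathcal B$ for which this event does not occur. Now

$$\langle d_k,\nabla F(z_+)-\nabla F(z_-)\rangle=\sum_lp_l\langle d_k,d_l\rangle\big(e^{\langle d_l,z_+\rangle}-e^{\langle d_l,z_-\rangle}\big).$$

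Every term is nonnegative, since $z_+-z_-$ is a positive multiple of $d_k$. Keeping only $l=k$ and using (13), we obtain

$$p_k|d_k|^2\Big(e^{r|d_k|\sqrt{(\log N)/N}}-1\Big)\le C\log(C/p_k)+4\beta_k.\tag{14}$$

The nodes with $p_k\le M^{-2}$ have total weight at most $1/M$. Those with $\beta_k>\log N$ have total weight at most $C/\log^2N$. For any other node with $|d_k|>\rho\sqrt N$, (14) gives

$$p_k\le\frac{C\log N}{N\rho^2\,(M/N)\log^3N}\le\frac C{M\log N}.$$

Summing proves (12).

**Step 2: The reliable states have small Gaussian width.** Let $\mathcal X$ be the set of reliable states with $|x|^2\le Sr^2$. It is finite by (2), and we may assume it is nonempty. Fix $x^*\in\mathcal X$, with $p_k$ and $d_k$ as above. Put $R=2r\sqrt S$ and $V=\rho\sqrt N+R$. Let $\tilde d_k=d_k$ if $|d_k|\le V$, and let $\tilde d_k=0$ otherwise.

Take any $x\in\mathcal X$, with weights $q_k=p_k(x)$. Then $x-x^*=\sum_kq_kd_k$. By (12) applied at $x$, the nodes with $|d_k|>V$ have total $q$-weight at most $C/\log N$. By stability, $\sum_kq_k\langle d_k,f\rangle^2\le1+R^2$ for every unit vector $f$. The Cauchy–Schwarz inequality gives

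$$\Big|x-x^*-\sum_kq_k\tilde d_k\Big|\le\frac C{\sqrt{\log N}}\le C\rho.\tag{15}$$

The relative entropies of the two weight vectors satisfy

$$\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)=\langle T(x)-T(x^*),x-x^*\rangle=|x-x^*|^2\le R^2.$$

Let $g\sim\mathcal N(0,I)$. The variational formula for relative entropy gives

$$\frac1V\sum_kq_k\langle\tilde d_k,g\rangle\le R^2+\log\sum_kp_ke^{\langle\tilde d_k,g\rangle/V}.$$

The right side does not depend on $x$, and its expectation is at most $R^2+1/2$. Together with (15), this yields

$$\mathbb E\max_{x\in\mathcal X}\langle x-x^*,g\rangle\le C\rho\sqrt N.\tag{16}$$

**Step 3: Counting.** Vitale's inequality [21] states that a finite centered Gaussian family $(W_x)$ satisfies

$$\mathbb E\exp\max_x\big(W_x-\tfrac12\mathbb EW_x^2\big)\le\exp\big(\mathbb E\max_xW_x\big).$$

Take $W_x=(\sqrt N/r)\langle x-x^*,g\rangle$. The left side is then the integral of the pointwise maximum of the noise densities centered at the points of $\mathcal X$. The basins are disjoint, and each has probability at least $1/2$ under its own density. So this integral is at least $|\mathcal X|/2$. By (16), $\log|\mathcal X|\le C\rho N$, as required. ■

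## REFERENCES

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, 1982.

[2] T.-D. Chiueh and R. M. Goodman, "Recurrent correlation associative memories," *IEEE Trans. Neural Networks*, vol. 2, 1991.

[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, "On a model of associative memory with huge storage capacity," *J. Stat. Phys.*, vol. 168, 2017.

[4] H. Ramsauer *et al.*, "Hopfield networks is all you need," arXiv:2008.02217.

[5] C. Lucibello and M. Mézard, "Exponential capacity of dense associative memories," *Phys. Rev. Lett.*, vol. 132, 077301, 2024.

[6] D. Krotov and J. J. Hopfield, "Large associative memory problem in neurobiology and machine learning," arXiv:2008.06996.

[7] C. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," arXiv:1411.4625.

[8] R. Chaudhuri and I. Fiete, "Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes," in *Proc. NeurIPS*, 2019.

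[9] M. Shafiei Kafraj, D. Krotov, and P. E. Latham, "A biologically plausible dense associative memory with exponential capacity," arXiv:2601.00984.

[10] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[11] H. Edelsbrunner, B. T. Fasy, and G. Rote, "Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions," *Discrete Comput. Geom.*, vol. 49, 2013.

[12] C. Améndola, A. Engström, and C. Haase, "Maximum number of modes of Gaussian mixtures," arXiv:1702.05066.

[13] H. D. Nguyen, "Bounds on the number of modes of a Gaussian mixture density," arXiv:2605.15531.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

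[16] A. Auffinger and G. Ben Arous, "Complexity of random smooth functions on the high-dimensional sphere," *Ann. Probab.*, vol. 41, 2013.

[17] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. IEEE FOCS*, 2008.

[18] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, vol. 20, 2020.

[19] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.
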